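# Non-asymptotic analysis of the objective gap along the trajectories of the logarithmic barrier algorithm for polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We look for a substitute for the convex duality gap $mr$ along the trajectories of the logarithmic barrier algorithm when neither convexity nor a constraint qualification is available. Consider a polynomial program in $n\ge2$ variables with a linear objective $f$ and constraints whose degrees sum to at most $\delta$. Along any continuous trajectory $x(r)$, $0<r\le\bar r$, of local minimizers of the barrier function, $f(x(r))$ has a finite limit $f^*$, and $f(x(r))-f^*\le13\,\delta^{2n-1}r$ for every $r$, whatever the coefficients. For each fixed $n$, the exponent $2n-1$ is optimal, although the worst limit of $(f(x(r))-f^*)/r$ at $r=0$ is only of order $\delta^n$. The upper bounds extend, with explicit constants, to polynomial objectives.

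**Keywords.** Logarithmic barrier, polynomial optimization, duality gap, constraint qualifications.

**Mathematics Subject Classification.** 90C30, 90C51, 14P10.

## Introduction

This paper asks how much the objective can still decrease along a barrier trajectory once the parameter has reached a given value. We work with the problem

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,\qquad x\in\mathbb R^n,\tag{1}$$

and, on $\Omega=\{x: g_i(x)<0 \text{ for all } i\}$, with its barrier function

$$\phi(r,x)=f(x)-r\log P(x),\qquad P=\prod_{i=1}^m(-g_i).\tag{2}$$

A *trajectory* is a continuous map $r\mapsto x(r)\in\Omega$, defined on an interval of positive numbers, such that $x(r)$ is a local minimizer of $\phi(r,\cdot)$ for each $r$. When the interval is $(0,\bar r]$, we put $f^*=\lim_{r\to0}f(x(r))$ and call $f(x(r))-f^*$ the *gap*. If the trajectory converges to an optimal solution, this is the optimality gap. The multiplier estimates are $\lambda_i(r)=-r/g_i(x(r))$.

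The next two subsections recall how the gap behaves with and without Karush-Kuhn-Tucker multipliers.

### 0.1. Convex or regular programs

**Theorem 0.1** [8]. *Let the data of (1) be of class $\mathcal C^2$, and let $x^*$ be an optimal solution.*

*(i) If $f$ and the $g_i$ are convex, every minimizer $x(r)$ of $\phi(r,\cdot)$ satisfies $f(x(r))-f(x^*)\le mr$.*

*(ii) Suppose that the gradients of the $m^*$ active constraints are linearly independent at $x^*$, and that strict complementarity and the second order sufficient condition hold there. Then a trajectory converges to $x^*$, it is differentiable at $r=0$, and $(f(x(r))-f(x^*))/r\to m^*$.*

The first statement is the basis of the usual stopping rule: it holds for every $r$, and its constant depends only on the size of the problem. The second statement is asymptotic. Wright and Orban [12] study the minimizers of (2) when linear independence is weakened to the Mangasarian-Fromovitz condition.

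### 0.2. Programs without multipliers

El Afia, Benchakroun, Dussault and El Yassini [7] observed that a trajectory can be differentiable at $r=0$ even though the set $\Lambda^*$ of Karush-Kuhn-Tucker multipliers is empty. Their first example also shows what becomes of the gap.

**Example 0.1** [7]. Minimize $x_1+x_3+x_5^2$ subject to

$$0\le x_4\le x_1^5,\qquad 0\le x_2\le x_1^3,\qquad 0\le x_3\le1.$$

The solution is the origin, and $\Lambda^*=\emptyset$. On the trajectory, $x_1(r)=16r$, $x_3(r)=r+O(r^2)$ and $x_5(r)=0$. The gap is therefore $17r+O(r^2)$, although there are only six constraints. □

The gap is still proportional to $r$, but the constant $17$ comes from the exponents in the constraints. This suggests a question. Does Theorem 0.1(i) hold along every trajectory of every polynomial program, with $m$ replaced by a constant that depends only on the degrees and the dimension? If so, how large is that constant?

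We prove that the answer is yes. Let $n\ge2$, let $f$ be linear, and let $\delta\ge2$ bound the sum of the degrees of the constraints. Our results then read as follows.

- Every trajectory on $(0,\bar r]$ satisfies $f(x(r))-f^*\le13\,\delta^{2n-1}r$ for all $r\in(0,\bar r]$ (Theorem 2.1).
- The limit of $(f(x(r))-f^*)/r$ at $r=0$ is at most $\delta(\delta-1)^{n-1}$, and cusps like that of Example 0.1 attain this order for fixed $n$ (Theorem 2.2).
- For fixed $n$ and large $\delta$, there is a trajectory of unique global minimizers on which the ratio reaches $c_n\delta^{2n-1}$, with $c_n>0$ (Theorem 2.3).

Thus the end of the trajectory does not reveal the worst case. At a positive value of $r$, the ratio can be almost the square of the largest value that any degenerate solution can produce in the limit.

The closest earlier work is that of Basu and Mohammad-Nezhad [3]. For nonconvex polynomial programs, they give conditions for the existence and convergence of trajectories, together with effective exponents for Hölder convergence and for an analytic reparametrization at $r=0$. These results describe the limit. Effective Łojasiewicz inequalities also bound exponents in terms of degrees, but their multiplicative constants must depend on the coefficients [2, Remark 4]. We know of no earlier gap bound for general polynomial programs that holds at every $r$ and is independent of the coefficients.

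Several of our tools are classical. The curve on which $\nabla f$ and $\nabla P$ are parallel is a polar curve, and the argument for Theorem 2.2 is the usual one for polar quotients [11]. For linear programs, degrees of central curves are studied in [6]. Lemma 2.1 concerns algebraic functions; for rational functions, a stronger statement is due to Borwein [5], following Loomis [10]. Our proof uses the maximal term idea of Wiman and Valiron. The lower bound uses Kronecker's substitution and, like the linear programs of [1], coefficients on widely separated scales.

Section 1 attaches a plane algebraic curve to each trajectory. Section 2 contains the three theorems, and Section 3 concludes. The lemmas of Section 2.3 are proved in Appendix A1, and Appendix A2 works out an example.

## 1. Preliminary results

From now on we make the following hypothesis.

**H**: $n\ge2$, $f$ is a polynomial of degree $d\ge1$, and the $g_i$ are polynomials with $\sum_i\deg g_i\le\delta$, where $\delta\ge2$.

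We put

$$B=(\delta+d-2)^{n-1},\qquad t(r)=f(x(r)),\qquad p(r)=P(x(r)).$$

We use the basic properties of semialgebraic sets [4]: cell decomposition, semialgebraic choice, path connectedness of components, and piecewise analyticity and Puiseux expansions in one variable. We also use Bézout's inequality [9]: if the degree of an algebraic subset of $\mathbb C^n$ is defined as the sum of the degrees of its irreducible components, then $\deg(X\cap Y)\le\deg X\cdot\deg Y$.

The minimizers $x(r)$ need not be isolated, so a trajectory need not be semialgebraic. The first lemma shows that its values are.

**Lemma 1.1.** *Along a trajectory, $t$ and $p$ are semialgebraic. There is a semialgebraic map $r\mapsto\xi(r)\in\Omega$ such that $\nabla_x\phi(r,\xi(r))=0$, $f(\xi(r))=t(r)$ and $P(\xi(r))=p(r)$. Except at finitely many $r$,*

$$t'(r)=r\,\frac{p'(r)}{p(r)}\ \ge0.\tag{3}$$

*Proof.* The set

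$$Z=\{(r,x): r>0,\ x\in\Omega,\ \nabla_x\phi(r,x)=0,\ \nabla^2_x\phi(r,x)\succeq0\}$$

is semialgebraic and contains the graph of the trajectory.

Fix $r$. Along a semialgebraic path in the fiber $Z_r$, the function $\phi(r,\cdot)$ is constant, so $P=Ce^{f/r}$ for some $C>0$. No arc of the graph of an exponential is semialgebraic, so $f$ and $P$ are constant along the path. Since $Z_r$ has finitely many components, $(f,P)$ takes finitely many values on it.

The set $\{(r,f(x),P(x)):(r,x)\in Z\}$ thus has finite fibers over $r$. Over each open interval of a suitable finite subdivision, it is a disjoint union of finitely many graphs of continuous semialgebraic maps. By continuity, $(t,p)$ follows one of these graphs, and so it is semialgebraic.

Semialgebraic choice gives $\xi(r)\in Z_r$ with the required values, and $\xi$ is analytic outside a finite set. The identity $\nabla f(\xi)=r\nabla\log P(\xi)$ gives $t'=rp'/p$. Differentiating it gives $\nabla_x^2\phi\;\xi'=\nabla f(\xi)/r$, whence $t'=r\,\xi'^T\nabla^2_x\phi\;\xi'\ge0$. □

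**Lemma 1.2.** *If $t$ is not constant, there is a nonzero polynomial $Q\in\mathbb C[T,Y]$ such that $Q(t(r),p(r))=0$ for all $r$, and*

$$\deg_TQ\le\delta B,\qquad\deg_YQ\le dB.$$

*Proof.* After removing finitely many points, the domain of the trajectory consists of open intervals on each of which $\xi$ is analytic and either $t'\equiv0$ or $t'>0$. On those of the first kind, $p$ is constant too. By continuity, it suffices to find $Q$ vanishing on those of the second kind.

On such an interval $\nabla f(\xi)\ne0$. After a linear change of coordinates, we may assume that $\partial_1f(\xi)$ is not identically zero on any of them. Let $X\subset\mathbb C^n$ be defined by

$$\partial_1f\,\partial_kP-\partial_kf\,\partial_1P=0,\qquad k=2,\dots,n.$$

Then $\deg X\le B$. Each of our analytic arcs lies in an irreducible component of $X$. Let $X_1,\dots,X_q$ be the distinct components that contain one of the arcs.

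On $X_l$ we have $\partial_1f\not\equiv0$, so $\nabla P$ is a multiple of $\nabla f$ on a dense open subset. By (3), neither $f$ nor $P$ is constant on $X_l$. Hence the image of $X_l$ under $(f,P)$ is an irreducible plane curve $\{Q_l=0\}$, less finitely many points.

For generic $\tau$, this image contains exactly $\deg_YQ_l$ points with first coordinate $\tau$. Each irreducible component of $X_l\cap\{f=\tau\}$ is mapped to a single one of them. By Bézout's inequality there are at most $d\deg X_l$ such components, so $\deg_YQ_l\le d\deg X_l$. Exchanging $f$ and $P$ gives $\deg_TQ_l\le\delta\deg X_l$. We take $Q=Q_1\cdots Q_q$. □

The next example explains why we consider trajectories and not individual local minimizers.

**Example 1.1.** Minimize $x_1$ subject to $-(x_1+1)(x_1^2+\varepsilon)\le0$ and $x_2^2\le1$, where $\varepsilon>0$. Every Fritz John point has $x_1=-1$. Fix a small $r$. For $\varepsilon=0$, the barrier function has a nondegenerate local minimizer with $x_1$ close to $2r$, and this minimizer persists for small $\varepsilon>0$. Its objective value exceeds that of every Fritz John point by more than $1$. So no bound $Cr$ with $C$ independent of the coefficients holds for all local minimizers. □

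## 2. The gap along the trajectories $x(r)$

### 2.1. Analysis of the gap at $r>0$

By (3), $d\log p/dt=1/r$. As long as the parameter is at most $r$, the algebraic function $p$ of $t$ therefore grows at least as fast as $e^{t/r}$. The following lemma limits how long this can last.

**Lemma 2.1.** *Let $Q(s,y)$ be a nonzero complex polynomial of degree at most $N\ge1$ in $s$ and at most $M$ in $y$. Let $u$ be a real function on an interval $J$ such that $u(s)-s$ is nondecreasing and $Q(s,e^{u(s)})=0$ on $J$. Then $J$ has length at most $13N(M+1)$.*

*Proof.* Write $Q=\sum_kA_k(s)y^k$, keeping only the indices with $A_k\not\equiv0$. If $A_k(s)=c_k\prod_\nu(s-z_{k\nu})$, define for real $s$

$$\tilde A_k(s)=|c_k|\prod_\nu\big(|s-z_{k\nu}|^2+4N^2\big)^{1/2}\ \ge|A_k(s)|.$$

There are at most $N$ factors, and the logarithmic derivative of each has modulus at most $1/(4N)$. Also $\int_{\mathbb R}\frac12\log(1+4N^2/s^2)\,ds=2\pi N$. Hence

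$$|(\log\tilde A_k)'|\le\frac14,\qquad\int_{\mathbb R}\log\frac{\tilde A_k}{|A_k|}\,ds\le2\pi N^2.\tag{4}$$

Put $\psi_k=\log\tilde A_k+ku$. For $j<k$, the function $\psi_k-\psi_j$ increases at rate at least $k-j-\frac12\ge\frac12(k-j)$. The sets

$$J_k=\{s\in J:\psi_k(s)\ge\psi_j(s)\text{ for all }j\}$$

are therefore intervals. They cover $J$, and there are at most $M+1$ of them.

Let $a<b$ belong to $J_k$, and put $L=b-a$. For $a<s<b$, let $\sigma=\min(s-a,b-s)$. Comparing with $a$ when $j<k$, and with $b$ when $j>k$, we get

$$\psi_j(s)\le\psi_k(s)-|k-j|\,\sigma/2.$$

Since $Q(s,e^{u(s)})=0$, it follows that

$$|A_k(s)|e^{ku(s)}\le\sum_{j\ne k}e^{\psi_j(s)}\le\frac{2}{e^{\sigma/2}-1}\,\tilde A_k(s)e^{ku(s)}.$$

Thus $e^{\sigma/2}\le1+2\tilde A_k/|A_k|\le3\tilde A_k/|A_k|$. Taking logarithms, integrating over $[a,b]$ and using (4), we obtain

$$L^2/8\le L\log3+2\pi N^2.$$

If $L\ge13N$, then $L(L/8-\log3)\ge13(1.625-1.1)N^2>2\pi N^2$, a contradiction. So each $J_k$ has length at most $13N$. □

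**Theorem 2.1.** *Under hypothesis* **H**, *every trajectory satisfies, for all $r'<r$ in its domain,*

$$0\le f(x(r))-f(x(r'))\le13\,\delta B(dB+1)\,r.$$

*In particular, if the trajectory is defined on $(0,\bar r]$, then $f^*$ exists and is finite, and the same bound holds for $f(x(r))-f^*$. If moreover $f$ is linear, then*

$$0\le f(x(r))-f^*\le13\,\delta^{2n-1}\,r\qquad\text{for all }r\in(0,\bar r].$$

*Proof.* By Lemma 1.1, $t$ is nondecreasing. Suppose that $t(r')<t(r)$. For $r'\le\rho_1\le\rho_2\le r$, relation (3) gives

$$\log p(\rho_2)-\log p(\rho_1)=\int_{\rho_1}^{\rho_2}\frac{t'(\rho)}{\rho}\,d\rho\ \ge\ \frac{t(\rho_2)-t(\rho_1)}r,$$

and both sides vanish if $t(\rho_1)=t(\rho_2)$. The formula $u(t(\rho)/r)=\log p(\rho)$ thus defines a function on $J=[t(r')/r,\,t(r)/r]$ for which $u(s)-s$ is nondecreasing.

Let $Q$ be given by Lemma 1.2. Applying Lemma 2.1 to $Q(rs,y)$, with $N=\delta B$ and $M=dB$, proves the first assertion. The second follows on letting $r'\to0$. For $d=1$ we have $B+1=(\delta-1)^{n-1}+1\le\delta^{n-1}$, which gives the last one. □

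**Remark 2.1.** The trajectory need not be bounded. Moreover, the proof uses only that $\Omega$ is open and semialgebraic and that $P$ is a polynomial of degree at most $\delta$, positive on $\Omega$. It therefore applies to the barrier $-\log\det G(x)$ of a polynomial matrix inequality $G(x)\succeq0$, with $\delta\ge\deg\det G$.

### 2.2. Analysis of the gap at $r=0$

In the limit, only one of the two degrees of $Q$ matters.

**Theorem 2.2.** *Under hypothesis* **H**, *for every trajectory on $(0,\bar r]$, the limit*

$$\theta=\lim_{r\to0}\frac{f(x(r))-f^*}{r}$$

*exists, is rational, and satisfies $0\le\theta\le\delta B$. If $\lambda_i(r)\sim\kappa_ir^{-\nu_i}$ with $\kappa_i>0$ for every $i$, then $\theta=\sum_{i=1}^m(1+\nu_i)$.*

*Proof.* The function $p$ is positive, nondecreasing and semialgebraic. Its Puiseux expansion gives $p(r)\sim\kappa r^\theta$ and $rp'/p\to\theta$, with $\kappa>0$ and $\theta\ge0$ rational. By (3), $t'(r)\to\theta$, so this $\theta$ is the stated limit. The last assertion follows from $p(r)=\prod_i\big(r/\lambda_i(r)\big)$.

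Suppose that $\theta>0$, and write $Q(f^*+s,y)=\sum c_{ik}s^iy^k$, where $i\le\delta B$. This sum vanishes for $s=t(r)-f^*\sim\theta r$ and $y=p(r)\sim\kappa r^\theta$. The least value of $i+k\theta$ over the nonzero $c_{ik}$ must therefore be attained twice. Hence $\theta=(i-i')/(k'-k)$ for two pairs with $k'>k$, and $\theta\le\delta B$. □

For a convergent trajectory, an inactive constraint has $\nu_i=-1$ and contributes nothing to $\theta$. In Example 0.1 the active constraints have exponents $4,2,0,4,2$, which gives $\theta=17$. Appendix A2 shows that, for fixed $n$ and linear $f$, the order $\delta^n$ of the bound is attained.

### 2.3. Optimality of the exponent $2n-1$

In Lemma 2.1, the dominant power of $y$ may change $M$ times, and each power may remain dominant over a length of order $N$. We now build a constraint for which both things happen.

In this section $n\ge2$ is fixed, $D$ is a large integer, and $M=D^{n-1}$. The two lemmas below are proved in Appendix A1. The first one provides a polynomial in two variables whose maximum in $y$ behaves like $e^{Dt^2/2}$.

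**Lemma 2.2.** *For all large $D$, there is a real polynomial $h(t,y)$, of degree at most $20D$ in $t$ and of degree $2M$ in $y$, with the following properties.*

*(i) For $y\ge0$, $h(\cdot,y)$ is nondecreasing on $\mathbb R$. For $t\le M$, the coefficient of $y^{2M}$ is negative.*

*(ii) For $M/2\le t\le M$, $h(t,\cdot)$ has a unique maximizer on $[0,\infty)$. This maximizer is positive, and $h>0>\partial_y^2h$ there.*

*(iii) The function $W(t)=\log\max_{y\ge0}h(t,y)$ satisfies, uniformly on $[M/2,M]$ as $D\to\infty$,*

$$W'(t)=Dt+o(D),\qquad W''(t)=D+o(D).$$

The second lemma makes the logarithm of the maximum concave, which prevents turning points on the trajectory. It also trades the high degree in $y$ for additional variables. We write $x=(x_1,y)$, where now $y\in\mathbb R^{n-1}$.

**Lemma 2.3.** *For all large $D$, there is a real polynomial $H$ on $\mathbb R^n$, of degree at most $(2n+84)D$ and tending to $-\infty$ at infinity, with the following properties.*

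*(i) For $|x_1|\le\frac12$, $H(x_1,\cdot)$ has a unique global maximizer $y(x_1)$, at which $H>0$ and $\nabla_y^2H\prec0$.*

*(ii) The function $V(x_1)=\log H(x_1,y(x_1))$ satisfies $V''<0$ on $[-\frac12,\frac12]$, and $V'(-\frac14)\ge D^{2n-1}/3$.*

*(iii) $H(x)<e^{V(-1/3)}$ whenever $|x_1|\ge\frac12$.*

**Theorem 2.3.** *Fix $n\ge2$. For every sufficiently large $\delta$, there is a polynomial $g$ on $\mathbb R^n$, of degree at most $\delta$, such that the problem of minimizing $f(x)=x_1$ subject to $g(x)\le0$ has the following properties.*

*(i) The feasible set is compact. There is a unique optimal solution $x^*$, and it satisfies the hypotheses of Theorem 0.1(ii).*

*(ii) For every $r>0$, $\phi(r,\cdot)$ has a unique global minimizer $x(r)$, at which its Hessian is positive definite. These minimizers form a trajectory converging to $x^*$.*

*(iii) For some $\bar r>0$,*

$$f(x(\bar r))-f(x^*)\ \ge\ \frac1{36}\Big(\frac{\delta}{2n+85}\Big)^{2n-1}\bar r.$$

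*Proof.* Let $D=\lfloor\delta/(2n+84)\rfloor$, so that $D\ge\delta/(2n+85)$ for large $\delta$. With $H$ and $V$ from Lemma 2.3, put

$$\eta=e^{V(-1/3)},\qquad g=\eta-H.$$

The feasible set is compact and lies in $\{|x_1|<\frac12\}$. The function $V$ is strictly concave, and $V'>0$ on $[-\frac12,-\frac14]$. Hence $\{V>\log\eta\}$ is an interval $(-\frac13,b)$ with $-\frac14<b<\frac12$.

(i) The unique optimal solution is $x^*=(-\frac13,y(-\frac13))$. There $\nabla g=-\eta V'(-\frac13)e_1\ne0$, so the multiplier is $\lambda^*=1/(\eta V'(-\frac13))>0$. On the tangent space, the Hessian of the Lagrangian is $-\lambda^*\nabla_y^2H\succ0$.

(ii) On $(-\frac13,b)$, let $U=\log(e^V-\eta)$. The function $v\mapsto\log(e^v-\eta)$ is concave and has derivative at least $1$. Hence $U''<0$, and $U'\ge V'$ wherever $V'\ge0$.

For fixed $x_1$, the function $\phi(r,x_1,\cdot)$ is minimized only at $y(x_1)$, with value $x_1-rU(x_1)$. This value is strictly convex in $x_1$ and tends to $+\infty$ at both ends of the interval. The unique global minimizer is therefore given by

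$$rU'(x_1(r))=1,\qquad x(r)=\big(x_1(r),\,y(x_1(r))\big).$$

It is continuous in $r$ and tends to $x^*$ as $r\to0$. The block $\nabla_y^2\phi$ is positive definite, and its Schur complement in $\nabla_x^2\phi$ is $-rU''>0$.

(iii) Take $\bar r=1/U'(-\frac14)\le3/D^{2n-1}$. Then $x_1(\bar r)=-\frac14$, and the gap is $\frac1{12}\ge D^{2n-1}\bar r/36$. □

**Corollary 2.1.** *Fix $n\ge2$. Consider all trajectories on intervals $(0,\bar r]$ of all programs that satisfy* **H** *with a linear objective. As $\delta\to\infty$,*

$$\sup\ \sup_{r}\frac{f(x(r))-f^*}{r}=\Theta(\delta^{2n-1}),\qquad\sup\ \lim_{r\to0}\frac{f(x(r))-f^*}{r}=\Theta(\delta^{n}).$$

*Both orders are unchanged if we keep only the trajectories that converge to a unique optimal solution at which $\Lambda^*=\emptyset$.*

*Proof.* The upper bounds are Theorems 2.1 and 2.2. The second lower bound is given by Appendix A2, where $\Lambda^*=\emptyset$.

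For the first lower bound, apply Theorem 2.3 with $\lfloor\delta/3\rfloor$ and replace $g$ by $g^3$. The feasible set is unchanged, and the trajectory becomes $x(3r)$. Since $\nabla(g^3)(x^*)=0$ and $\nabla f\ne0$, we have $\Lambda^*=\emptyset$. □

## 3. Conclusion

Along a continuous trajectory of local minimizers of a polynomial program, the barrier parameter bounds the remaining decrease of the objective, with a constant that depends only on the degrees and the dimension. No convexity or constraint qualification is needed. For linear objectives in fixed dimension $n\ge2$, the best constant has order $\delta^{2n-1}$, while the worst limiting ratio has order $\delta^n$.

These two orders have different sources. The limiting ratio exceeds $m$ in the examples of [7] because some multiplier estimates diverge. In Theorem 2.3, on the other hand, the solution satisfies all the hypotheses of Fiacco and McCormick and the limiting ratio is $1$. Regularity of the solution therefore does not improve the order of the worst gap at positive $r$.

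Our lower bound needs $\delta$ large in terms of $n$, and it uses one constraint of high degree. We have not determined the best constant for many constraints of bounded degree, nor the best dependence on the degree of the objective.

## Appendix A1: Proofs of the lemmas of Section 2.3

**Proof of Lemma 2.2.** The constants $C$, and those implied by $O(\cdot)$, depend only on $n$. Let $\beta=D^{1/3}$ and $\chi(s)=e^{-\beta s^2}$. Define

$$b_\infty(s)=\chi(s-\tfrac12)-\chi(s+\tfrac12),\qquad a_\infty(s)=e^{Ds^2/2}b_\infty(s)=2e^{-\beta/4}e^{(D/2-\beta)s^2}\sinh(\beta s).$$

For large $D$, the entire function $a_\infty$ is odd, has nonnegative Taylor coefficients, and satisfies $a_\infty'(0)>0$. Let $a$ be its Taylor polynomial of order $20D$. Then $a$ is odd and strictly increasing. We set

$$h(t,y)=\sum_{k=0}^{2M}e^{-Dk^2/2}\,a(t-k)\,y^k.\tag{5}$$

The degree bounds and property (i) are immediate.

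To study the maximum, let $b(s)=e^{-Ds^2/2}a(s)$, and let $(t,w)$ range over $[M/2,M]\times[\frac12,\frac32]$. Completing the square in (5) gives

$$h\big(t,e^{Dt-w/t}\big)=e^{Dt^2/2-w}\,S(t,w),\qquad S(t,w)=\sum_{k=0}^{2M}b(t-k)\,e^{(t-k)w/t}.\tag{6}$$

*Step 1: removing the truncations.* For $s\ge0$ and $j\le2$, direct differentiation gives

$$0\le a_\infty^{(j)}(s)\le CD^j(1+s)^j\,e^{Ds^2/2}\,\chi(s-\tfrac12).$$

The remainder $a_\infty-a$ has nonnegative Taylor coefficients, all of order greater than $20D$. Hence $|(a_\infty-a)^{(j)}(s)|\le a_\infty^{(j)}(|s|)$ for all real $s$. For $|s|\le2$, we also have

$$|(a_\infty-a)^{(j)}(s)|\le2^{2-20D}a_\infty^{(j)}(4)\le CD^2\,2^{-20D}e^{8D}=O(e^{-5D}).$$

By Leibniz's rule, for $j\le2$,

$$|(b_\infty-b)^{(j)}(s)|\le\begin{cases}Ce^{-D},&|s|\le2,\\ CD^2(1+|s|)^2\,\chi(|s|-\tfrac12),&|s|\ge2.\end{cases}$$

The second bound also holds for $b_\infty^{(j)}$.

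With $s=t-k$, the factor $e^{(t-k)w/t}$ and its partial derivatives of order at most two are bounded by $C(1+|s|)^2e^{|s|}$. The indices $k<0$ and $k>2M$ have $|s|\ge2$. Finally,

$$\sum_{s\in t+\mathbb Z,\ |s|\ge2}D^2(1+|s|)^4e^{|s|}\,\chi(|s|-\tfrac12)=O(D^2e^{-9\beta/4})=O(e^{-2\beta}).$$

Consequently $S=S_\infty+R$, where

$$S_\infty(t,w)=\sum_{k\in\mathbb Z}b_\infty(t-k)\,e^{(t-k)w/t},$$

and where $R$ and its partial derivatives of order at most two are $O(e^{-2\beta})$.

*Step 2: the complete sum.* Shifting the index in the two terms of $b_\infty$ gives

$$S_\infty(t,w)=2\sinh\Big(\frac w{2t}\Big)\,\vartheta\Big(t,\frac wt\Big),\qquad\vartheta(t,\omega)=\sum_{s\in t+\frac12+\mathbb Z}e^{-\beta s^2+\omega s}.$$

Let $0\le\omega\le1$. The point $s$ nearest to $0$ has $|s|\le\frac12$, so $\vartheta\ge e^{-\beta/4-1}$. The ratio of any term to the term at this point is at most $e^{-s^2+|s|+1}$.

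Regard the terms, divided by $\vartheta$, as a probability distribution for $s$. Its mean $\mu$ and variance $v$ are then $O(1)$. The function $\Psi=\log\vartheta$ satisfies

$$\Psi_\omega=\mu,\quad\Psi_t=\omega-2\beta\mu,\quad\Psi_{\omega\omega}=v,\quad\Psi_{t\omega}=1-2\beta v,\quad\Psi_{tt}=4\beta^2v-2\beta.\tag{7}$$

It follows that $S_\infty\ge e^{-\beta/4-1}/(2M)$, and that the first and second derivatives of $\log S_\infty$ are $O(\beta^2)$. So $R/S_\infty$ and its derivatives of order at most two are $O(M\beta^2e^{-7\beta/4})$. This is $o(1)$, because $M$ is a fixed power of $\beta$.

In particular $S>0$. By (6),

$$F(t,w):=\log h\big(t,e^{Dt-w/t}\big)=\frac{Dt^2}2+\log w-w+G(t,w),$$

where

$$G=-\log t+\log\frac{\sinh(w/2t)}{w/2t}+\Psi\Big(t,\frac wt\Big)+\log\Big(1+\frac R{S_\infty}\Big).$$

Each differentiation of $\Psi(t,w/t)$ with respect to $w$ brings a factor $1/t$, and $\beta/t=o(1)$. Hence (7) yields

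$$G_w,\ G_{ww},\ G_{tw}=o(1),\qquad G_t,\ G_{tt}=O(\beta^2)=o(D).$$

*Step 3: maximization.* For large $D$ we have $F_{ww}\le-\frac13$ and $F_w(t,\frac12)>0>F_w(t,\frac32)$. So $F(t,\cdot)$ has a nondegenerate interior maximizer $w(t)$. It gives a nondegenerate local maximizer $y>0$ of $h(t,\cdot)$, at which $h>0$.

By (5), the coefficient of $y^k$ in $y\,\partial_yh$ is positive for $1\le k<t$ and negative for $t<k\le 2M$. By Descartes' rule of signs, $h(t,\cdot)$ has only one positive critical point. The local maximizer is therefore the unique maximizer on $[0,\infty)$, which proves (ii).

Finally, $W(t)=F(t,w(t))$, so

$$W'=F_t=Dt+o(D),\qquad W''=F_{tt}-F_{tw}^2/F_{ww}=D+o(D).$$

This proves (iii). □

**Proof of Lemma 2.3.** Let $J=[-\frac12,\frac12]$.

*Step 1: concavity.* Put

$$H_0(x_1,z)=h\big(M(1-x_1^2),z^2\big),\qquad V_0(x_1)=W\big(M(1-x_1^2)\big)\quad(x_1\in J).$$

For $x_1\in J$, the function $H_0(x_1,\cdot)$ has exactly two global maximizers $\pm z_0(x_1)$, with $z_0>0$. They are nondegenerate, and the maximum is $e^{V_0}$. Since $DM^2=D^{2n-1}$, Lemma 2.2(iii) gives, uniformly on $J$,

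$$V_0'=D^{2n-1}\big(-2x_1(1-x_1^2)+o(1)\big),\qquad V_0''=D^{2n-1}\big(6x_1^2-2+o(1)\big).$$

Thus, for large $D$, we have $V_0''<0$ on $J$ and $V_0'(-\frac14)>D^{2n-1}/3$. In particular $V_0$ increases on $[-\frac12,-\frac14]$. By Lemma 2.2(i),

$$\sup_{|x_1|\ge1/2,\ z\in\mathbb R}H_0=e^{V_0(-1/2)}<e^{V_0(-1/3)}.\tag{8}$$

We now fix such a $D$. All these inequalities are strict, so they survive sufficiently small $\mathcal C^2$ perturbations of $V_0$ on $J$.

*Step 2: lowering the degree.* Let $\gamma(z)=(z,z^D,\dots,z^{D^{n-2}})\in\mathbb R^{n-1}$. The degree of $H_0$ is at most $40D$ in $x_1$, and it is $4D^{n-1}$ in $z$.

Write each exponent of $z$ as $\sum_{j=1}^{n-1}k_jD^{j-1}$, with $0\le k_j<D$ for $j<n-1$ and $0\le k_{n-1}\le4D$. Replace the corresponding power of $z$ by $\prod_jy_j^{k_j}$. This produces a polynomial $H_1(x_1,y)$ of degree at most $E=(n+42)D$, with $H_1(x_1,\gamma(z))=H_0(x_1,z)$.

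Let $e_2$ be the unit vector along the coordinate $y_1$. For $\varepsilon,\Gamma>0$, define

$$q(x)=H_1(x)-\varepsilon\|x-e_2\|^{2E},\qquad H(x)=q(x)-\Gamma\sum_{j=1}^{n-2}(y_{j+1}-y_j^D)^2.$$

Both polynomials have degree $2E=(2n+84)D$ and tend to $-\infty$ at infinity.

*Step 3: choice of $\varepsilon$.* Let $H_\varepsilon(x_1,z)=q(x_1,\gamma(z))$. Then $H_\varepsilon\le H_0$, and $H_\varepsilon(x_1,z)>H_\varepsilon(x_1,-z)$ for $z>0$. By Lemma 2.2(i), the set $\{(x_1,z):x_1\in J,\ H_0\ge0\}$ is compact.

As $\varepsilon\to0$, the global maximizers of $H_\varepsilon(x_1,\cdot)$ therefore converge to $z_0(x_1)$, uniformly on $J$. By the implicit function theorem, for small $\varepsilon$ there is a single maximizer $z_\varepsilon(x_1)$, it is nondegenerate, and $V_\varepsilon=\log\max_zH_\varepsilon$ converges to $V_0$ in $\mathcal C^2(J)$.

Fix $\varepsilon$ so small that $V_\varepsilon$ satisfies the strict inequalities of Step 1 and $V_\varepsilon(-\frac13)>V_0(-\frac12)$. If $n=2$, then $H=H_\varepsilon$ and the proof is complete.

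*Step 4: choice of $\Gamma$.* For $n\ge3$, use the coordinates $z=y_1$ and $\zeta_j=y_{j+1}-y_j^D$, $1\le j\le n-2$. This change of variables is polynomial and has a polynomial inverse. In these coordinates,

$$H=q(x_1,z,\zeta)-\Gamma\|\zeta\|^2,\qquad q(x_1,z,0)=H_\varepsilon(x_1,z).$$

The superlevel sets of $q$ are compact. Hence, as $\Gamma\to\infty$, the global maximizers of $H(x_1,\cdot)$ converge to $(z_\varepsilon(x_1),0)$, uniformly on $J$. For the same reason, and by (8),

$$\lim_{\Gamma\to\infty}\ \sup_{|x_1|\ge1/2}H=\sup_{|x_1|\ge1/2}H_\varepsilon\le e^{V_0(-1/2)}.\tag{9}$$

With $\tau=1/\Gamma$, the maximizers solve

$$\partial_zq=0,\qquad\tau\nabla_\zeta q-2\zeta=0.$$

At $\tau=0$ and $(z,\zeta)=(z_\varepsilon(x_1),0)$, the Jacobian of this system in $(z,\zeta)$ is block triangular. Its diagonal blocks are $\partial_z^2H_\varepsilon<0$ and $-2I$, so it is invertible. For small $\tau$, the maximizer is therefore unique, and it is analytic in $(x_1,\tau)$ up to $\tau=0$.

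For small $\tau>0$, the Hessian of $H(x_1,\cdot)$ at the maximizer is this Jacobian with some rows multiplied by $\Gamma$. It is thus nonsingular, and hence negative definite. The maximum equals $q-\frac\tau4\|\nabla_\zeta q\|^2$ evaluated at the maximizer. This is analytic in $(x_1,\tau)$ and reduces to $e^{V_\varepsilon}$ at $\tau=0$, so $V\to V_\varepsilon$ in $\mathcal C^2(J)$.

Properties (i) and (ii) follow for large $\Gamma$, and (iii) follows from (9). □

## Appendix A2: An example with a large limiting ratio

Let $D\ge3$ be odd, and consider

$$\min x_1\quad\text{s.t.}\quad x_{j+1}-x_j^D\le0\quad(1\le j\le n-1),\qquad-x_n^D\le0.$$

Chains of this kind are the standard examples for Łojasiewicz exponents; see [2]. The degrees of the constraints sum to $nD$. All coordinates of a feasible point are nonnegative, and the origin is the unique solution. The constraint gradients there are orthogonal to $\nabla f=e_1$, so $\Lambda^*=\emptyset$.

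On $\Omega$, use the coordinates $x_1>0$ and $s_j=x_{j+1}/x_j^D\in(0,1)$. With $\theta_j=D+D^2+\dots+D^{n-j}$, we find

$$P=\prod_{j=1}^nx_j^D\,\prod_{j=1}^{n-1}(1-s_j)=x_1^{\theta_0}\prod_{j=1}^{n-1}s_j^{\theta_j}(1-s_j).$$

The barrier function separates in these coordinates, and its unique minimizer is

$$x_1(r)=\theta_0\,r,\qquad s_j=\frac{\theta_j}{1+\theta_j}.$$

The trajectory is polynomial in $r$, and its gap is exactly $\theta_0r$, with $\theta_0\ge D^n$. Taking for $D$ the largest odd integer with $nD\le\delta$ gives $\theta\ge(\delta/n-2)^n$ for all $\delta\ge3n$.
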